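# THE $q$-SPECTRUM OF A SQUARE RANDOM MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $0<q\le 1$, and consider an $n\times n$ random matrix with i.i.d. entries of mean zero, variance one and finite moments of all orders. We determine all $n$ of its $q$-singular values simultaneously, up to constant factors. Their order changes at distance $\ln n$ from each end of the spectrum. The largest one is an outlier, and after scaling the next $o(\ln n)$ share a limit which depends on the law of the entries. Any fixed number of the smallest ones have a universal joint limiting distribution. For $q\le 2/3$ and fixed $d$, the $d$-th smallest $q$-singular value is asymptotic to an explicit multiple of the $\ell_p$-quasinorm of the $d$ smallest ordinary singular values, where $1/p=1/q-1/2$.

## 1. Introduction

The ordinary singular values $s_1(A)\ge\dots\ge s_n(A)$ of a square random matrix with i.i.d. normalized entries are understood at every index. The largest is asymptotic to $2\sqrt n$ (Yin, Bai and Krishnaiah'1988, [22]). The smallest has order $n^{-1/2}$ (Edelman'1988, [3]; Rudelson and Vershynin'2008, [16], [17]). The $d$-th smallest has order $d/\sqrt n$. This was proved for Gaussian matrices in Szarek'1991, [19], and extended in Wei'2017, [21] and Polavarapu and Fernandez'2026, [13]. Moreover, there are random variables $0<\tau_1<\tau_2<\cdots$ such that, in the sense of finite-dimensional distributions,

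$$\big(\sqrt n\,s_{n-i+1}(A)\big)_{i\ge1}\ \Longrightarrow\ (\tau_i)_{i\ge 1}.\tag{1.1}$$

See Ramírez and Rider'2009, [15] for Gaussian entries, and Tao and Vu'2010, [20] for entries with sufficiently many moments.

For $0<q\le1$, let $\|x\|_q^q=\sum_i|x_i|^q$. In Lai and Liu'2015, [8], the $k$-th $q$-singular value was defined by

$$s_k^{(q)}(A):=\inf_{\dim V\ge n-k+1}\ \sup_{x\in V\setminus\{0\}}\frac{\|Ax\|_q}{\|x\|_q},\qquad 1\le k\le n .$$

It is the $k$-th Gelfand number of $A$ as an operator on $\ell_q^n$. For pre-Gaussian entries, Lai and Liu showed that $s_1^{(q)}$ has order $n^{1/q}$, and they placed $s_n^{(q)}$ between constant multiples of $n^{-1/q}$ and $n^{-1/2}$. Operator norms between $\ell_r$-spaces with $r\ge1$ have since been estimated sharply (cf. Latała and Strzelecka'2024, [9]).

These results concern only the first and the last index, where the definition reduces to a norm of $A$ or of $A^{-1}$. We ask what the rest of the $q$-spectrum looks like, and whether it is determined by the ordinary spectrum. We have found no earlier work on this question.

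Throughout the paper, **$0<q\le1$, $\xi$ is a real random variable with mean $0$, variance $1$ and finite moments of all orders, and $A$ is an $n\times n$ matrix of i.i.d. copies of $\xi$.** This includes all pre-Gaussian variables of variance one. We put

$$\frac1p:=\frac1q-\frac12,\qquad \mu_q:=(\mathbb E|g|^q)^{1/q},$$

where $g$ is standard normal. Our first result covers the whole spectrum.

**Theorem 1.1** (Order of every $q$-singular value). *For $1\le k\le n$, let $d=n-k+1$ and*

$$\Phi_n(k):=d^{1/q}\,\min\Big\{1,\frac{\ln(en/k)}{k}\Big\}^{1/p}\min\Big\{1,\frac{d}{\ln n}\Big\}^{1/2}.$$

*For every $\varepsilon>0$ there are $C$ and $n_0$, depending only on $\varepsilon$, $q$ and $\xi$, such that for $n\ge n_0$,*

$$\mathbb P\Big(C^{-1}\Phi_n(k)\le s_k^{(q)}(A)\le C\,\Phi_n(k)\ \text{ for all }1\le k\le n\Big)\ge1-\varepsilon .$$

Thus there are four regimes.

| Range | Order of $s_k^{(q)}(A)$ |
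|---|---|
| $k\le\ln n$ | $n^{1/q}$ |
| $\ln n\le k\le n/2$ | $n^{1/q}\big(\ln(en/k)/k\big)^{1/p}$ |
| $\ln n\le d\le n/2$ | $d^{1/q}\,n^{-1/p}$ |
| $d\le\ln n$ | $d^{1/q+1/2}\,n^{-1/p}(\ln n)^{-1/2}$ |

In the middle of the spectrum the order is $\sqrt n$ for every $q$. The endpoint $d=1$ of the last regime is incompatible with the order $n^{-1/q}$ conjectured in [8, (1.11)].

At both ends we can find the limits. Let $\xi_1,\xi_2,\dots$ be i.i.d. copies of $\xi$, and define

$$\kappa_q:=\sup\Big\{\Big(\mathbb E\Big|\sum_i x_i\xi_i\Big|^q\Big)^{1/q}:\ x\text{ is finitely supported},\ \sum_i x_i=0,\ \|x\|_q=1\Big\}.$$

**Theorem 1.2** (The largest $q$-singular values). *Let $2\le k_n=o(\ln n)$. Then, in probability,*

$$n^{-1/q}s_1^{(q)}(A)\to(\mathbb E|\xi|^q)^{1/q},\qquad \max_{2\le k\le k_n}\big|n^{-1/q}s_k^{(q)}(A)-\kappa_q\big|\to0 .$$

*One always has $0<\kappa_q<(\mathbb E|\xi|^q)^{1/q}$. Moreover, $\kappa_1=\frac12\mathbb E|\xi_1-\xi_2|$, and $\kappa_q=2^{-1/p}\mu_q$ when $\xi$ is Gaussian.*

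So, unlike the ordinary spectrum, the $q$-spectrum of a centered matrix has exactly one outlier at the top.

For the other end we need a definition. Let $|\cdot|$ be the Euclidean norm, and let $\|Y\|_{2\to q}=\sup_{|x|=1}\|Yx\|_q$.

**Definition 1.1.** For a matrix $D$, let $\gamma_q(D)$ be the infimum of $\|Y\|_{2\to q}$ over all factorizations $D=ZY$ in which every column of $Z$ has Euclidean length at most one. The number of columns of $Z$ is arbitrary. We write $\gamma_q(t_1,\dots,t_d)$ when $D=\operatorname{diag}(t_1,\dots,t_d)$.

This is the quasinorm of factorization through $\ell_q$.

**Theorem 1.3** (The smallest $q$-singular values). *For each fixed $d\ge1$,*

$$s^{(q)}_{n-d+1}(A)=(1+o_{\mathbb P}(1))\,\frac{n^{1-1/q}}{\mu_q\sqrt{2\ln n}}\ \gamma_q\big(s_n(A),\dots,s_{n-d+1}(A)\big).$$

*Consequently, in the sense of finite-dimensional distributions,*

$$\Big(\mu_q\sqrt{2\ln n}\;n^{1/p}\,s^{(q)}_{n-d+1}(A)\Big)_{d\ge1}\ \Longrightarrow\ \big(\gamma_q(\tau_1,\dots,\tau_d)\big)_{d\ge1}.$$

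**Theorem 1.4** (The factorization quasinorm). *For $t\in(0,\infty)^d$, one has $\mu_q\|t\|_p\le\gamma_q(t)\le\|t\|_p$. If $q\le2/3$, then $\gamma_q(t)=\|t\|_p$.*

Hence for $q\le 2/3$ the limit in Theorem 1.3 is $(\tau_1^p+\dots+\tau_d^p)^{1/p}$. For example, the smallest $\frac23$-singular values converge after scaling to the partial sums of the process (1.1).

The proofs use several earlier ideas. The upper half of the spectrum comes from the Gelfand widths of $\ell_q$-balls, found by Kashin [7], Garnaev and Gluskin [6], and Foucart, Pajor, Rauhut and Ullrich [4]. For the lower half we start from the method of Tao and Vu [20], who project a few rows onto the orthogonal complement of the others and apply a central limit theorem. We also use dual bases as in [17] and [21]. What we add is a coupling at two scales, which approximates *every* column of $A^{-1}$ at once. It shows that these columns, divided by $\sqrt{2\ln n}$, fill out an ellipsoid. The factor $\sqrt{2\ln n}$ has the same origin as in the laws for the largest eigenvector entry of a Wigner matrix [2], [12], which we do not use. The equality in Theorem 1.4 rests on the weighted form [5] of the recent strong polarization inequality of Martínez and Ortega-Moreno [10].

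Section 2 contains preliminaries and the proof of Theorem 1.4. We prove Theorem 1.2 in Section 3 and construct the coupling in Section 4. Theorems 1.1 and 1.3 are proved in Sections 5 and 6.

## 2. Preliminaries

Constants $c,C$ may depend on $q$ and $\xi$, and in Section 5 also on $\varepsilon$. "With high probability" means with probability $1-o(1)$. We write $\|\cdot\|$ for the Euclidean operator norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\mathcal B_2^n$ for the Euclidean unit ball. We fix

$$L=\ln n,\qquad m=\lfloor n^{1/100}\rfloor,\qquad M=m^8,\qquad \phi=m^{1/20}.$$

The function $\|\cdot\|_q^q$ is subadditive, and $\|x\|_1\le\|x\|_q$. If $x'$ retains the $h$ entries of $x$ that are largest in absolute value, then

$$\|x'\|_q\le h^{1/p}|x'|,\qquad |x-x'|\le h^{-1/p}\|x\|_q.\tag{2.1}$$

With high probability, $A$ is invertible [16] and $\|A\|\le3\sqrt n$ [22]. The second property gives

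$$\|Ax\|_q\le3n^{1/q}|x|\quad\text{for all }x.\tag{2.2}$$

Let $R,R'$ be independent vectors of i.i.d. copies of $\xi$. Let $v$ be a fixed vector and $P$ a fixed orthogonal projection of rank $r$. By Rosenthal's inequality and [1, Lemma B.26], every moment of each of

$$\frac{\langle R,v\rangle}{|v|},\qquad\frac{|PR|^2-r}{\sqrt r},\qquad\frac{\langle R,PR'\rangle}{\sqrt r}\tag{2.3}$$

is bounded independently of $v$, $P$ and the dimension. Hence each of them exceeds $\phi$ in absolute value with probability smaller than any power of $1/n$. We shall take union bounds over polynomially many such events without comment.

**Lemma 2.1.** *With high probability, every $x\in\mathbb R^n$ satisfies*

$$|x|\le C\big(n^{-1/q}\|Ax\|_q+n^{-1/p}\|x\|_q\big).$$

*Proof.* We use the net argument for compressible vectors from [16]. For a fixed unit vector $x$, the Paley–Zygmund inequality gives $\mathbb P(|\langle R,x\rangle|\ge1/2)\ge c$. Hence $\|Ax\|_q^q\ge c_1n$ except with probability $e^{-c_2n}$.

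Choose $\delta\in(0,1)$ with $(3\delta)^q\le c_1/2$. Then choose $\theta>0$ so small that $\binom nh(3/\delta)^h\le e^{c_2n/2}$ for $h=\lfloor\theta n\rfloor$. Take a union bound over a $\delta$-net of the unit vectors with at most $h$ nonzero entries. Together with (2.2), it gives $\|Ax'\|_q^q\ge c_1n|x'|^q/2$ for all $x'$ with at most $h$ nonzero entries.

For general $x$, take $x'$ as in (2.1). Then

$$\tfrac12c_1n|x'|^q\le\|Ax\|_q^q+3^qn|x-x'|^q,$$

and (2.1) completes the proof. ∎

Next we study $\gamma_q$. By definition, $\gamma_q(UDV)\le\|U\|\gamma_q(D)\|V\|$. Thus $\gamma_q(D)$ depends only on the singular values of $D$ and is nondecreasing in each of them. It is also homogeneous, and hence continuous on $(0,\infty)^d$.

We need two known inequalities. The first (McCarthy [11]) says that $S\mapsto\sum_is_i(S)^r$ is subadditive on matrices for $0<r\le1$. The second is the following.

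**Theorem 2.1** (Weighted strong polarization [5, Theorem 1]). *Let $u_1,\dots,u_N$ be unit vectors in a real Hilbert space, and let $w_1,\dots,w_N>0$ have sum one. Then there is a unit vector $x$ with $\sum_jw_j^2/\langle u_j,x\rangle^2\le1$.*

*Proof of Theorem 1.4.* Let $D=\operatorname{diag}(t)$. Taking $Z=I$ and $Y=D$, Hölder's inequality gives $\gamma_q(t)\le\|t\|_p$.

Now let $D=ZY=\sum_jz_ja_j^T$, where $|z_j|\le1$ and the $a_j$ are the nonzero rows of $Y$. We first use Gaussian averaging, as in the usual proof of the little Grothendieck theorem. Let $\Lambda=\operatorname{diag}(t_i^{p/2})$, and let $\mathbf g$ be a standard Gaussian vector. We have $D\Lambda=\sum_j z_j(\Lambda a_j)^T$ and $q(1+p/2)=p$. So McCarthy's inequality with $r=q$ gives

$$\|t\|_p^p\le\sum_j|\Lambda a_j|^q=\mu_q^{-q}\,\mathbb E\|Y\Lambda\mathbf g\|_q^q\le\mu_q^{-q}\|Y\|_{2\to q}^q\|t\|_p^{pq/2}.$$

Since $p-pq/2=q$, this says that $\|Y\|_{2\to q}\ge\mu_q\|t\|_p$.

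Put $\Omega=\sum_j|a_j|^p$. Apply Theorem 2.1 with $u_j=a_j/|a_j|$ and $w_j=|a_j|^p/\Omega$. Since $q/p=1-q/2$, Jensen's inequality shows that the resulting unit vector $x$ satisfies

$$\|Yx\|_q^q=\Omega^{q/p}\sum_jw_j\Big(\frac{w_j}{\langle u_j,x\rangle^2}\Big)^{-q/2}\ge\Omega^{q/p}.$$

If $q\le2/3$, then $p\le1$, and McCarthy's inequality with $r=p$ gives $\|t\|_p^p\le\Omega$. Hence $\|Y\|_{2\to q}\ge\|t\|_p$. ∎

*Remark 2.1.* The equality fails for $q=1$. Three unit vectors $z_j\in\mathbb R^2$ at mutual angles $2\pi/3$, with $a_j=\frac23z_j$, give $\gamma_1(1,1)\le4/3<\sqrt2$. We do not determine for which $q\in(2/3,1)$ the equality holds.

For an $n\times n$ matrix $T$, define the Bernstein numbers

$$\beta_d(T):=\sup_{\dim W=d}\ \inf_{y\in W\setminus\{0\}}\frac{|Ty|}{\|y\|_q}.$$

**Lemma 2.2.**

*(a) Suppose that every column of $T$ is within distance $\rho$ of a subspace $F$ of dimension $h<d$. Then $\beta_d(T)\le\mu_q^{-1}\rho\,(d-h)^{-1/p}$.*

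*(b) Let $Q$ be an invertible $n\times n$ matrix with singular values $1/t_1\ge\dots\ge1/t_n$. Suppose that the set of columns of $T$ is within Hausdorff distance $\delta$ of the ellipsoid $Q\mathcal B_2^n$. Then*

$$\Big|\beta_d(T)-\frac1{\gamma_q(t_1,\dots,t_d)}\Big|\le\delta .$$

*Proof.* (a) Suppose that $|Ty|\ge b\|y\|_q$ on a $d$-dimensional space $W$, where $b>0$. The space $W'=\{y\in W:Ty\perp F\}$ has dimension at least $d-h$. Choose $Y:\mathbb R^{d-h}\to W'$ such that $TY$ is an isometry. Then $\|Y\|_{2\to q}\le1/b$. Also $TY=(P_{F^\perp}T)Y$, and the columns of $P_{F^\perp}T$ have length at most $\rho$. By Theorem 1.4,

$$\mu_q(d-h)^{1/p}\le\gamma_q(TY)\le\rho/b.$$

(b) Let $\gamma=\gamma_q(t_1,\dots,t_d)$. Write $T=QZ+T'$, where the columns of $Z$ and $T'$ have length at most $1$ and $\delta$, respectively. Since $|T'y|\le\delta\|y\|_q$, we have $\beta_d(T)\le\beta_d(QZ)+\delta$.

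If $\beta_d(QZ)>b>0$, there is a map $Y$ on $\mathbb R^d$ such that $U=QZY$ is an isometry and $\|Y\|_{2\to q}\le1/b$. By the min-max principle, the $i$-th smallest singular value of $ZY=Q^{-1}U$ is at least $t_i$. So $\gamma\le1/b$, and we conclude that $\beta_d(T)\le1/\gamma+\delta$.

Conversely, choose an isometry $U:\mathbb R^d\to\mathbb R^n$ such that $Q^{-1}U$ has singular values $t_1,\dots,t_d$. Take any factorization $Q^{-1}U=ZY$ as in Definition 1.1, and put $\gamma'=\|Y\|_{2\to q}$. The columns of $QZ$ lie in the ellipsoid. Hence $QZ=TJ+T'$, where every column of $J$ is a coordinate vector and the columns of $T'$ have length at most $\delta$. For $y=JYx$ we get

$$\|y\|_q\le\gamma'|x|,\qquad|Ty|\ge(1-\delta\gamma')|x| .$$

If $\delta\gamma'<1$, then $JY$ is injective and $\beta_d(T)\ge1/\gamma'-\delta$. Otherwise this inequality is trivial. Now let $\gamma'\downarrow\gamma$. ∎

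## 3. The limits of the largest $q$-singular values

We begin with a uniform law of large numbers.

**Lemma 3.1.** *In probability,*

$$\Delta_n:=\sup_{\|x\|_q\le1}\Big|n^{-1}\|Ax\|_q^q-\mathbb E|\langle R,x\rangle|^q\Big|\to0 .$$

*Proof.* Fix $\delta>0$. By (2.1), the unit ball of $\ell_q^n$ has a Euclidean $\delta$-net in $\mathcal B_2^n$ with polynomially many points. At each of these points, $n^{-1}\|Ax\|_q^q$ is an average of $n$ i.i.d. variables whose moments are bounded by (2.3). By Rosenthal's inequality, it deviates from its mean by more than $\delta$ with probability smaller than any power of $1/n$. On the event (2.2), each of the two terms in $\Delta_n$ changes by at most $(3\delta)^q$ when $x$ moves a distance at most $\delta$. Hence $\Delta_n\le\delta+2(3\delta)^q$ with high probability. ∎

*Proof of Theorem 1.2.* By subadditivity, the supremum of $\mathbb E|\langle R,x\rangle|^q$ over $\|x\|_q\le1$ is $\mathbb E|\xi|^q$. So Lemma 3.1 gives the limit of $s_1^{(q)}$. Taking $V=\{x:\sum_ix_i=0\}$ gives

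$$n^{-1}s_k^{(q)}(A)^q\le\kappa_q^q+\Delta_n\qquad(k\ge2).$$

For the lower bound, fix $\delta\in(0,1)$ and a vector $x\in\mathbb R^l$ with $\sum_i x_i=0$ and $\|x\|_q=1$. Let $V$ be any subspace of codimension less than $k_n$. The function $\nu(y)=\min_{v\in V}\|y-v\|_q^q$ is subadditive and $q$-homogeneous on $\mathbb R^n/V$. Compare volumes in this quotient, as in [8, Lemma 2.6]. It follows that $\{\nu\le1\}$ is covered by at most $(1+2/\delta)^{k_n/q}=n^{o(1)}$ translates of $\{\nu\le\delta\}$.

All $n$ coordinate vectors lie in $\{\nu\le1\}$. So for large $n$, uniformly in $V$, there are distinct indices $j_1,\dots,j_l$ and a vector $z$ with $\nu(e_{j_i}-z)\le\delta$ for every $i$. Since $\sum_i x_i=0$, the vector

$$\tilde x=\sum_ix_ie_{j_i}=\sum_ix_i(e_{j_i}-z)$$

satisfies $\nu(\tilde x)\le\delta$. Choose $v\in V$ with $\|\tilde x-v\|_q^q\le\delta$. Then $v\ne0$ and

$$\frac{\|Av\|_q^q}{n\|v\|_q^q}\ge\frac{\mathbb E|\sum_i x_i\xi_i|^q-\Delta_n-\delta(\mathbb E|\xi|^q+\Delta_n)}{1+\delta}.$$

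The right side does not depend on $V$. As $x$ and $\delta$ are arbitrary, the second limit follows.

It remains to study $\kappa_q$, which is clearly positive. If $q=1$, every admissible $x$ is a convex combination of the vectors $(e_i-e_j)/2$. Hence $\kappa_1=\frac12\mathbb E|\xi_1-\xi_2|$. This is less than $\mathbb E|\xi|$, because $\mathbb P(\xi_1\xi_2>0)>0$.

Let $q<1$, and order an admissible $x$ so that $|x_1|\ge|x_2|\ge\cdots$. Then

$$\mathbb E\Big|\sum_i x_i\xi_i\Big|^q\le|x|^q\le|x_1|^{q(2-q)/2},\qquad|x_1|\le\sum_{i\ge2}|x_i|\le|x_2|^{1-q}.$$

So either the expectation is at most $\frac12\mathbb E|\xi|^q$, or $c\le|x_2|\le|x_1|\le1$. On this compact set, the continuous function

$$(|x_1|^q+|x_2|^q)\,\mathbb E|\xi|^q-\mathbb E|x_1\xi_1+x_2\xi_2|^q$$

is positive, because $|a+b|^q<|a|^q+|b|^q$ whenever $ab\ne0$. Applying subadditivity to the remaining terms gives $\kappa_q^q\le\mathbb E|\xi|^q-c'$ for some $c'>0$.

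Finally, if $\xi$ is Gaussian, then $(\mathbb E|\sum_i x_i\xi_i|^q)^{1/q}=\mu_q|x|$. The positive and negative parts of an admissible $x$ have the same $\ell_1$-norm $a$. Therefore $|x|\le\sqrt2\,a$ and $\|x\|_q\ge2^{1/q}a$, with equality for multiples of $e_1-e_2$. Hence $\kappa_q=2^{-1/p}\mu_q$. ∎

## 4. A Gaussian model of the inverse matrix

Let $R_1,\dots,R_n$ be the rows of $A$. Let $H_h$ be the orthogonal complement of $R_{h+1},\dots,R_n$, and let $P_h$ be the projection onto $H_h$. When $A$ is invertible, we put $B=A^{-1}$ and denote its columns by $b_1,\dots,b_n$. In that case $H_h=\operatorname{span}(b_1,\dots,b_h)$.

If $R_{m+1},\dots,R_n$ are linearly independent, let $w_{m+1},\dots,w_n$ be the dual basis in their span. It does not depend on the first $m$ rows, and $w_j=b_j-P_mb_j$ when $A$ is invertible.

**Lemma 4.1.** *With high probability, $A$ is invertible and*

$$\operatorname{dist}(b_j,H_h)\le2/\sqrt h\qquad\text{for all } j \text{ and all } \sqrt m\le h\le n.\tag{4.1}$$

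*With high probability, we also have, for all $j,l>m$ and all $i$,*

$$|m\langle w_j,w_l\rangle-\delta_{jl}|\le\frac{C\phi}{\sqrt m},\qquad|w_j-P_Mw_j|\le\frac2{\sqrt M},\qquad|P_Me_i|\le6\phi\sqrt{\frac Mn}.\tag{4.2}$$

*Proof.* For $j\le h$ the distance in (4.1) is zero. For $j>h$, let $P$ project onto the orthogonal complement of $\{R_i:i>h,\ i\ne j\}$. It is independent of $R_j$. When $A$ is invertible, $P$ has rank $h+1$ and $b_j-P_hb_j=PR_j/|PR_j|^2$. By (2.3), $|PR_j|^2\ge h/4$. This proves (4.1). It also proves the second bound in (4.2), since $w_j-P_Mw_j=b_j-P_Mb_j$.

For distinct $j,l>m$, let $P$ project onto the orthogonal complement of $\{R_i:i>m,\ i\ne j,l\}$. When $A$ is invertible, $P$ has rank $m+2$, and $(w_j,w_l)$ is the basis dual to $(PR_j,PR_l)$ in the span of these two vectors. By (2.3), the Gram matrix of $(PR_j,PR_l)$ is $mI+O(\phi\sqrt m)$. Inverting it gives the first bound in (4.2).

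For the last bound we use test projections, as in [20] and [18]. Let $C_1,\dots,C_n\in\mathbb R^{n-M}$ be the columns of the matrix formed by the last $n-M$ rows. Then $v\in H_M$ exactly when $\sum_j v_jC_j=0$. Fix $i$, and fix at least $n/(4M)$ disjoint sets $J$ of $2M$ indices, none containing $i$.

For each $J$, let $P$ project onto the orthogonal complement of $\{C_j:j\notin J\cup\{i\}\}$. Its rank $r$ exceeds $M$. By (2.3),

$$|PC_i|^2\ge r/2,\qquad |\langle C_i,PC_j\rangle|\le\phi\sqrt r\quad(j\in J).$$

Let $v\in H_M$ be a unit vector. Taking the inner product of $\sum_j v_jC_j=0$ with $PC_i$ gives

$$\frac r2|v_i|\le\phi\sqrt r\,\sqrt{2M}\Big(\sum_{j\in J}v_j^2\Big)^{1/2}.$$

For at least one $J$, the last sum is at most $4M/n$. Thus $|v_i|\le6\phi\sqrt{M/n}$ for all such $v$, as required. ∎

Call a realization of the last $n-m$ rows *good* if these rows are linearly independent and satisfy (4.2).

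Let $G$ be an $m\times m$ standard Gaussian matrix, and let $\sigma_1\le\dots\le\sigma_m$ be the singular values of $\sqrt m\,G$. Szarek [19] proved that

$$\mathbb P(ci\le\sigma_i\le Ci)\ge1-Ce^{-ci^2}\qquad(1\le i\le m/2).$$

Combine this with the tightness of $1/\sigma_1$ [3], the bound $\|G\|\le3\sqrt m$, and monotonicity in $i$. We see that for each $\varepsilon>0$ there is $K\ge1$ such that, for large $n$, with probability at least $1-\varepsilon$,

$$i/K\le\sigma_i\le Ki\qquad(1\le i\le m).\tag{4.3}$$

**Proposition 4.1.** *Condition on a good realization. On an enlarged probability space there exist $\sigma_1,\dots,\sigma_m$ distributed as above, orthonormal vectors $v_1,\dots,v_m\in\mathbb R^n$, and an $m\times n$ matrix $(\zeta_{ij})$ with columns $\zeta_j$, which have the following properties.*

*(a) Every $\zeta_j$ is a standard Gaussian vector.*

*(b) The vectors $\zeta_j$ with $j>m$ are jointly Gaussian. They satisfy $\mathbb E\zeta_j\zeta_l^T=\rho_{jl}I$, where $|\rho_{jl}|\le m^{-1/3}$ for $j\ne l$.*

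*(c) With probability $1-o(1)$, uniformly over good realizations, $A$ is invertible and*

$$\max_{1\le j\le n}\Big|b_j-\sum_{i=1}^m\frac{\zeta_{ij}}{\sigma_i}v_i\Big|\le m^{-1/3}.\tag{4.4}$$

*Proof.* We use Yurinskii's coupling [14, Section 10.4], which reads as follows. Let $S$ be a sum of independent centered vectors $\eta_i\in\mathbb R^N$, let $\delta>0$, and put $b=N\delta^{-3}\sum_i\mathbb E|\eta_i|^3$. Then $S$ can be coupled with a centered Gaussian vector $S'$ of the same covariance so that

$$\mathbb P(|S-S'|>3\delta)\le Cb\,(1+|\ln b|/N).$$

Let $X=(a_{il})$ consist of the first $m$ rows of $A$. Its restriction to $H_M$ is $\sum_{i,l}a_{il}\,e_i(P_Me_l)^T$. This is a sum of independent centered vectors in dimension $mM$, and it has identity covariance. By (4.2), the sum of the third moments is at most $CmM\phi\sqrt{M/n}$. With $3\delta=m^{-4}$ we get $b\le C\phi m^{34}n^{-1/2}\to0$. Hence there is a standard Gaussian operator $\Gamma:H_M\to\mathbb R^m$ such that, with high probability,

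$$\|X|_{H_M}-\Gamma\|\le m^{-4}.$$

Let $X_0$ and $G$ be the restrictions of $X$ and $\Gamma$ to $H_m$. By (4.3), $\|G^{-1}\|\le m$ with high probability. Then $X_0$ is invertible and $\|X_0^{-1}-G^{-1}\|\le2m^{-2}$. It follows that $A$ is invertible, and multiplication by $A$ verifies that

$$b_j=X_0^{-1}e_j\quad(j\le m),\qquad b_j=w_j-X_0^{-1}Xw_j\quad(j>m).$$

Put $\bar w_j=P_Mw_j$. These vectors are orthogonal to $H_m$, and the first bound in (4.2) holds for them too. By (2.3) and (4.2), with high probability, for all $j>m$,

$$|Xw_j|\le2\phi,\qquad|Xw_j-\Gamma\bar w_j|\le|X(w_j-\bar w_j)|+m^{-4}|\bar w_j|\le3\phi m^{-7/2}.$$

Define $\tilde b_j=G^{-1}e_j$ for $j\le m$, and $\tilde b_j=-G^{-1}\Gamma\bar w_j$ for $j>m$. The preceding estimates and $|w_j|\le2m^{-1/2}$ show that

$$\max_j|b_j-\tilde b_j|\le Cm^{-1/2}.$$

Write $\sqrt m\,G=O\Sigma V^T$, where $\Sigma=\operatorname{diag}(\sigma_i)$ and $V$ has columns $v_i$. Choose the signs of the singular vectors at random, so that $O$ is Haar distributed. Let $\chi$ be independent of everything else and distributed as the length of a standard Gaussian vector in $\mathbb R^m$. Set

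$$\zeta_j=\chi\,O^Te_j\quad(j\le m),\qquad\zeta_j=-O^T\Gamma\bar w_j/|\bar w_j|\quad(j>m).$$

Since $\bar w_j\perp H_m$, the family $(\Gamma\bar w_j)_{j>m}$ is independent of $O$. Rotation invariance now gives (a) and (b), with

$$\rho_{jl}=\frac{\langle\bar w_j,\bar w_l\rangle}{|\bar w_j||\bar w_l|}=O(\phi/\sqrt m)\qquad(j\ne l).$$

Finally, $\tilde b_j=\lambda_jV\Sigma^{-1}\zeta_j$, where $\lambda_j=\sqrt m/\chi$ for $j\le m$ and $\lambda_j=\sqrt m\,|\bar w_j|$ for $j>m$. With high probability,

$$\max_j|\lambda_j-1|\le C\phi/\sqrt m,\qquad\max_{i,j}|\zeta_{ij}|\le\phi,\qquad\sum_i\sigma_i^{-2}\le\phi^2,$$

the last by (4.3). The total error is therefore $O(\phi^3/\sqrt m)=O(m^{-7/20})$. This proves (4.4). ∎

Every conclusion that we draw from Proposition 4.1 will concern $A$ alone and will be uniform over good realizations. By Lemma 4.1, it then also holds without the conditioning.

**Lemma 4.2.**

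*(a) With high probability, for all $j\le n$ and $0\le h<m$,*

$$\Big(\sum_{i>h}\frac{\zeta_{ij}^2}{i^2}\Big)^{1/2}\le\sqrt{\frac2{h+1}}+\frac{3\sqrt L}{h+1}.$$

*(b) Fix $\delta\in(0,1)$. For large $n$, every unit vector $\theta\in\mathbb R^m$ and every set $J\subset\{m+1,\dots,n\}$ with $|J|\ge n/L^2$ satisfy*

$$\mathbb P\Big(\max_{j\in J}\langle\theta,\zeta_j\rangle\le(1-\delta)\sqrt{2L}\Big)\le\frac1n .$$

*Proof.* The left side in (a) is a $(h+1)^{-1}$-Lipschitz function of $\zeta_j$, and its mean is at most $\sqrt{2/(h+1)}$. By Gaussian concentration, each of the inequalities fails with probability at most $n^{-9/2}$.

For (b), let $\rho=m^{-1/3}$, and let $g_0,g_j$ be independent standard normal variables. By Slepian's inequality, the maximum stochastically dominates $\sqrt{1-\rho}\,\max_{j\in J}g_j+\sqrt\rho\,g_0$. Each of the events $\sqrt\rho\,g_0\le-1$ and $\max_{j\in J}g_j\le(1-\delta/2)\sqrt{2L}$ has probability at most $\exp(-n^{c})$, where $c>0$ depends on $\delta$. ∎

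## 5. The order of the $k$-th $q$-singular value

In this section we prove Theorem 1.1. Fix $\varepsilon>0$, and let $K$ be as in (4.3). We discard finitely many events, each of probability at most $\varepsilon+o(1)$. This suffices, since $\varepsilon$ is arbitrary.

### 5.1. The upper part of the spectrum

Put $\omega_k=\min\{1,\ln(en/k)/k\}^{1/p}$. By [4, Theorem 1.1],

$$c\,\omega_k\le\inf_{\dim V\ge n-k+1}\ \sup_{x\in V\setminus\{0\}}\frac{|x|}{\|x\|_q}\le C\omega_k\qquad(1\le k\le n).$$

The case $k=1$ is trivial, and replacing the codimension $k-1$ by $k$ affects only the constants. Together with (2.2), this gives

$$s_k^{(q)}(A)\le Cn^{1/q}\omega_k\qquad(1\le k\le n).\tag{5.1}$$

Together with Lemma 2.1, it gives $c\,\omega_k\le C\big(n^{-1/q}s_k^{(q)}(A)+n^{-1/p}\big)$. Since $\omega_k\ge k^{-1/p}$, there is $c_0\in(0,1/2)$ such that

$$s_k^{(q)}(A)\ge cn^{1/q}\omega_k\qquad(k\le c_0n).\tag{5.2}$$

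### 5.2. The lower estimate for the rest of the spectrum

Substituting $y=Ax$ in the definition gives

$$\frac1{s_{n-d+1}^{(q)}(A)}=\sup_{\dim W=d}\ \inf_{y\in W\setminus\{0\}}\frac{\|By\|_q}{\|y\|_q}\le n^{1/p}\beta_d(B).\tag{5.3}$$

Let $h=\lfloor d/2\rfloor$. We claim that all the $b_j$ are within distance

$$Cd^{-1/2}\max\{1,L/d\}^{1/2}$$

of one subspace of dimension $h$. For $h\ge\sqrt m$, take $H_h$ and use (4.1). For $h<\sqrt m$, take $\operatorname{span}(v_1,\dots,v_h)$ and use (4.3), (4.4) and Lemma 4.2(a). In this case the error $m^{-1/3}$ is at most $Cd^{-1/2}$.

By (5.3) and Lemma 2.2(a), we obtain

$$s_{n-d+1}^{(q)}(A)\ge c\,d^{1/q}n^{-1/p}\min\{1,d/L\}^{1/2}\qquad(1\le d\le n).\tag{5.4}$$

### 5.3. The upper estimate for the rest of the spectrum

**Lemma 5.1.** *With probability at least $1-2\varepsilon-o(1)$, for every $d\le n/2$ there is a $d$-dimensional subspace on which*

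$$\|Ax\|_q\le Cd^{1/q}\min\{1,d/L\}^{1/2}|x|.\tag{5.5}$$

*Proof.* We twice use the following consequence of the singular value decomposition. If an operator $S$ on a $2d$-dimensional Euclidean space has $\|S\|_{HS}^2\le ad^2$, then it has norm at most $\sqrt{ad}$ on some $d$-dimensional subspace.

Let $c_1\in(0,1)$ be a constant, to be chosen below. First suppose that $d\ge c_1L$. The matrix $A$ maps $H_{2d}$ into the span of the first $2d$ coordinate vectors, and

$$\|A|_{H_{2d}}\|_{HS}^2=\sum_{i\le2d}|P_{2d}R_i|^2 .$$

Condition on the last $n-2d$ rows, and suppose that they are linearly independent. By (2.3), the sum has mean $4d^2$ and variance at most $Cd^2$. So it exceeds $5d^2$ with probability at most $C/d^2$. These probabilities add up to $o(1)$ over $d\ge c_1L$. On a $d$-dimensional subspace of $H_{2d}$ we therefore have $\|Ax\|_q\le(2d)^{1/p}\sqrt{5d}\,|x|$. This gives (5.5).

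For $d<c_1L$, we select columns of $B$ with unusually large coefficients in (4.4). Fix disjoint sets $J_i\subset\{m+1,\dots,n\}$ for $1\le i\le2L$, each of size at least $n/L^2$. Let $j(i)$ maximize $\zeta_{ij}$ over $j\in J_i$. By Lemma 4.2(b), with high probability $\zeta_{i,j(i)}\ge\sqrt L$ for all these $i$.

The rows of $(\zeta_{ij})_{j>m}$ are independent, and $j(i)$ depends only on row $i$. Hence $(\zeta_{l,j(i)})_{l\ne i}$ is a standard Gaussian vector for each $i$. It follows that

$$\mathbb P\Big(\sum_{l\le2d,\ l\ne i}\zeta_{l,j(i)}^2>K'd\Big)\le2^de^{-K'd/4}.$$

Choose $K'\ge1$ so that the sum of these bounds over all $d\ge1$ and $i\le2d$ is at most $\varepsilon$. Put $c_1=1/(8K')$.

Outside the exceptional events, the matrix $Z=(\zeta_{l,j(i)})_{l,i\le2d}$ has diagonal entries at least $\sqrt L$. Its off-diagonal part has squared Hilbert–Schmidt norm at most $2K'd^2$. Thus, on a $d$-dimensional subspace of $\mathbb R^{2d}$,

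$$|Zy|\ge(\sqrt L-\sqrt{2K'd})|y|\ge\tfrac12\sqrt L\,|y| .$$

For $y$ in this subspace, put $x=\sum_iy_ib_{j(i)}$. Project onto $\operatorname{span}(v_1,\dots,v_{2d})$ and use (4.3) and (4.4). We get

$$|x|\ge\frac{|Zy|}{2Kd}-m^{-1/3}\sqrt{2d}\,|y|\ge\frac{c\sqrt L}{d}|y| .$$

Hence these vectors $x$ form a $d$-dimensional space, on which

$$\|Ax\|_q=\|y\|_q\le(2d)^{1/p}|y|\le Cd^{1/q+1/2}L^{-1/2}|x|.$$

This is (5.5). ∎

*Proof of Theorem 1.1.* Insert (5.5) in Lemma 2.1. If $d\le c_2n$ for a sufficiently small $c_2\in(0,1/2)$, the first term on the right can be absorbed into the left side. We get $|x|\le Cn^{-1/p}\|x\|_q$ on the subspace of Lemma 5.1. Therefore

$$s_{n-d+1}^{(q)}(A)\le Cd^{1/q}n^{-1/p}\min\{1,d/L\}^{1/2}\qquad(d\le c_2n).\tag{5.6}$$

When $d$ is at least a constant multiple of $n$, $\Phi_n(k)$ has the order of $n^{1/q}\omega_k$. When $k$ is at least a constant multiple of $n$, it has the order of $d^{1/q}n^{-1/p}\min\{1,d/L\}^{1/2}$. So the lower bound follows from (5.2) for $k\le c_0n$, and from (5.4) otherwise. The upper bound follows from (5.6) for $d\le c_2n$, and from (5.1) otherwise. ∎

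## 6. The limiting distribution of the smallest $q$-singular values

Let $t_i=\sqrt n\,s_{n-i+1}(A)$. The ellipsoid

$$\mathcal E:=n^{-1/2}B\,\mathcal B_2^n$$

has semi-axes $1/t_i$. Define

$$f(x)=n^{-q/p}\|x\|_q^q-\mu_q^q|x|^q.$$

By subadditivity and (2.1),

$$|f(x)-f(x')|\le2|x-x'|^q.\tag{6.1}$$

**Proposition 6.1.** *The following hold in probability.*

*(a) The Hausdorff distance $\delta_n$ between $\{b_j/\sqrt{2L}:1\le j\le n\}$ and $\mathcal E$ tends to zero.*

*(b) $\sup_{x\in\mathcal E}|f(x)|\to0$.*

*Proof.* Fix $\varepsilon>0$, take $K$ as in (4.3), and then fix a large integer $r$. Let $S$ be the $n\times r$ matrix with columns $v_i/\sigma_i$, so that $\|S\|\le K$ on the event (4.3). Let $Z$ consist of the first $r$ rows of $(\zeta_{ij})$.

The mean of $n^{-1}\sum_j\sum_{i>r}\zeta_{ij}^2/i^2$ is at most $1/r$. Use Markov's inequality, (4.3) and (4.4), and bound the operator norm by the Hilbert–Schmidt norm. Outside an event of probability $\varepsilon+r^{-1/2}+o(1)$, we obtain

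$$n^{-1/2}\|B-SZ\|\le Kr^{-1/4}+m^{-1/3}.\tag{6.2}$$

Next we claim that, in probability,

$$\|n^{-1}ZZ^T-I\|\to0,\qquad\sup_{|z|\le K}\Big|n^{-1}\|Z^Tz\|_q^q-\mu_q^q|z|^q\Big|\to0.\tag{6.3}$$

For a fixed unit vector $z$, the entries of $Z^Tz$ are standard normal. Those with index greater than $m$ are jointly Gaussian, with correlations at most $m^{-1/3}$ in absolute value. If standard normal variables $g,g'$ are jointly Gaussian with correlation $\rho$, the Hermite expansion gives $|\operatorname{Cov}(\psi(g),\psi(g'))|\le|\rho|\operatorname{Var}\psi(g)$. Apply Chebyshev's inequality with $\psi(u)=u^2$ and with $\psi(u)=|u|^q$. The first $m$ entries contribute $O(m/n)$ in expectation. This proves both limits in each fixed direction $z$.

Since $r$ is fixed, the first limit in (6.3) follows by polarization. The second follows from a finite net and the bound $n^{-1}\|Z^Tz\|_q^q\le(n^{-1/2}|Z^Tz|)^q$.

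(a) By (6.2) and (6.3), $\mathcal E$ is within Hausdorff distance $Kr^{-1/4}+o_{\mathbb P}(1)$ of $S\mathcal B_2^r$. By (4.4) and Lemma 4.2(a),

$$\max_j\frac{|b_j-SZe_j|}{\sqrt{2L}}\le\frac{3K}r+o(1).$$

Since $r$ can be taken arbitrarily large after $\varepsilon$ and $K$ are fixed, it suffices to show that the set $\{Ze_j/\sqrt{2L}\}$ converges in probability to $\mathcal B_2^r$ in the Hausdorff distance.

Let $y_j\in\mathbb R^{r+1}$ consist of the first $r+1$ entries of $\zeta_j/\sqrt{2L}$, and fix $\delta\in(0,1)$. By Gaussian concentration and a union bound, $\max_j|y_j|\le1+\delta$ with high probability. By Lemma 4.2(b), with high probability every $\theta$ in a fixed finite $\delta$-net of the unit sphere of $\mathbb R^{r+1}$ has some $j$ with $\langle\theta,y_j\rangle\ge1-\delta$. For this $j$,

$$|y_j-\theta|^2\le(1+\delta)^2-2(1-\delta)+1\le5\delta .$$

The sphere projects onto $\mathcal B_2^r$ when the last coordinate is deleted. This proves (a).

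(b) Apply (6.2) and (6.3) to $A^T$, which has the same distribution as $A$. We obtain matrices $S'$ and $Z'$ such that $n^{-1/2}B$ is within $Kr^{-1/4}+o(1)$ of $n^{-1/2}Z'^TS'^T$ in operator norm. Hence every $x\in\mathcal E$ is within this distance of a vector $x'=n^{-1/2}Z'^Tz$ with $|z|\le K$. By (6.3), uniformly in $z$,

$$n^{-q/p}\|x'\|_q^q=n^{-1}\|Z'^Tz\|_q^q=\mu_q^q|z|^q+o_{\mathbb P}(1),\qquad|x'|=|z|+o_{\mathbb P}(1).$$

So $f(x')=o_{\mathbb P}(1)$ uniformly. Now use (6.1) and take $r$ large. ∎

*Proof of Theorem 1.3.* Put $T=B/\sqrt{2L}$. If $\|y\|_q\le1$, then $\|y\|_1\le1$, so $Ty$ lies in the absolutely convex hull of the columns of $T$. It is therefore within distance $\delta_n$ of $\mathcal E$. By Proposition 6.1 and (6.1),

$$\sup_{\|y\|_q=1}\Big|n^{-q/p}\|Ty\|_q^q-\mu_q^q|Ty|^q\Big|\to0$$

in probability. The identity in (5.3) now gives

$$\Big(\frac{n^{-1/p}}{\sqrt{2L}\,s_{n-d+1}^{(q)}(A)}\Big)^q=\mu_q^q\,\beta_d(T)^q+o_{\mathbb P}(1).$$

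By Lemma 2.2(b) with $Q=n^{-1/2}B$,

$$\Big|\beta_d(T)-\frac1{\gamma_q(t_1,\dots,t_d)}\Big|\le\delta_n .$$

By (1.1), $(t_1,\dots,t_d)$ converges in distribution to $(\tau_1,\dots,\tau_d)$. Since $\gamma_q$ is positive and continuous on $(0,\infty)^d$, both $\gamma_q(t_1,\dots,t_d)$ and its reciprocal are bounded in probability. The additive errors above are therefore relative errors, and

$$\mu_q\sqrt{2L}\;n^{1/p}s_{n-d+1}^{(q)}(A)=(1+o_{\mathbb P}(1))\,\gamma_q(t_1,\dots,t_d).$$

The first assertion follows from the homogeneity of $\gamma_q$ and the identity $\frac12-\frac1p=1-\frac1q$. The second follows from (1.1) and the continuous mapping theorem. ∎
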